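\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\abstractname}{Summary}

\title{A short convergence proof for greedy Motzkin-Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Li proved the convergence of the greedy randomized Motzkin-Kaczmarz (GRMK) method by estimating the threshold that defines its candidate rows. We show that no such estimate is needed. Their theorem follows from two comparisons of averages: the sampled row makes, in expectation, at least the average progress of the candidates, and the mean squared residual of the candidates is at least that of all unsatisfied equations. The argument treats all iterations at once, applies to every positive threshold that leaves a candidate, and gives a smaller convergence factor, which is attained in an example. The theorem for the block method follows from the second comparison.
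\end{abstract}

\section{Introduction}\label{sec1}
Let $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$ be such that the linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
has a solution. Write $A^{(i)}$ for row $i$ of $A$, and $r_k^{(i)}$ for entry $i$ of the residual $r_k=b-Ax_k$. A step of the Kaczmarz method \cite{Kaczmarz} picks an index $i_k$ and projects onto the corresponding equation:
\begin{equation}\label{kacz}
x_{k+1}=x_k+\frac{r_k^{(i_k)}}{\|A^{(i_k)}\|_2^2}\,(A^{(i_k)})^T .
\end{equation}
In 2009, Strohmer and Vershynin \cite{SV} obtained a linear rate in expectation for a random choice of $i_k$. In 2018, Bai and Wu \cite{BW} introduced the greedy randomized Kaczmarz (GRK) method, which samples only among the hyperplanes whose distance from $x_k$ reaches a threshold. In 2020, Zhang and Li \cite{ZL} placed the threshold on the residual instead. This gave the greedy randomized Motzkin-Kaczmarz (GRMK) method and its block version, the greedy Motzkin block Kaczmarz (GMBK) method.

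The main result of Zhang and Li \cite[Theorem~1]{ZL} gives convergence factors for the GRMK method. Its proof follows the pattern of \cite{BW}. The squared residual of every candidate row is replaced by the threshold, and the threshold is then bounded from below through the quotient of a maximum and a weighted mean, separately for $k=0$ and $k\ge1$. The shortest argument of this type that we know is that of Su, Han, Zeng and Xie \cite{SHZX} for the GRK method. They observed that it works on every run, and they improved the factor by raising the threshold with the help of the support of $r_k$. There is also a short analysis of the exact and approximate maximum residual rules by Nutini et al.\ \cite[Sections~4 and~7.1]{Nutini}. Applied to the GRMK method with rows of equal norm, however, it guarantees the decrease $\lambda_{\min}(A^TA)/(2\|A\|_F^2)$ in relative terms, which is about half of that asserted in \cite{ZL}.

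These arguments all estimate the worst candidate. In this paper we estimate the average candidate. The formula for the threshold then drops out, and one chain of inequalities yields a bound stronger than that of \cite{ZL}. Each of the two comparisons we use has precedents. Gower, Molitor, Moorman and Needell \cite{GMMN} and Steinerberger \cite{Steinerberger} showed that sampling in proportion to the squared distance is at least as good as uniform sampling. Battaglia and Ma \cite{BM} accelerated the randomized Kaczmarz method by keeping only the rows above a quantile. The vanishing of the residual entry used in the preceding step was already exploited in \cite{Nutini,BW,ZL,SHZX}. Our contribution is the observation that these elementary facts replace the whole threshold analysis.

Section~\ref{sec2} fixes the notation. Sections~\ref{sec3} and~\ref{sec4} contain the proofs for the GRMK and GMBK methods, and Section~\ref{sec5} gives two examples.

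\section{Notation and preliminaries}\label{sec2}
We assume $A\neq0$ and $m\ge2$. The column space of $A^T$ is $\mathrm{R}(A^T)$, the least-norm solution of \eqref{sys} is $x_\star=A^\dagger b$, and $\lambda=\lambda_{\min}(A^TA)$ is the least positive eigenvalue of $A^TA$. For an index set $\tau$ with $|\tau|$ elements, $A_\tau$ and $b_\tau$ consist of the rows of $A$ and $b$ indexed by $\tau$. We write $\E_k$ for expectation conditional on $i_0,\dots,i_{k-1}$, and
\[
s_k=\bigl|\{i: r_k^{(i)}\ne0\}\bigr|
\]
for the number of equations that $x_k$ does not satisfy.

Both methods start from $x_0\in\mathrm{R}(A^T)$ and take steps of the form $x_{k+1}=x_k+A_\tau^\dagger(b_\tau-A_\tau x_k)$, of which \eqref{kacz} is the case $\tau=\{i_k\}$. We recall two standard consequences. First, $x_{k+1}-x_k\in\mathrm{R}(A_\tau^T)$ and $A_\tau x_{k+1}=b_\tau=A_\tau x_\star$. Thus $r_{k+1}$ vanishes on $\tau$, the step is orthogonal to $x_{k+1}-x_\star$, and
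\begin{equation}\label{pyth}
\|x_{k+1}-x_\star\|_2^2=\|x_k-x_\star\|_2^2-\|x_{k+1}-x_k\|_2^2 .
\end{equation}
Second, $x_k-x_\star$ stays in $\mathrm{R}(A^T)$, which is spanned by the eigenvectors of $A^TA$ with positive eigenvalues. Hence
\begin{equation}\label{spec}
\|r_k\|_2^2=\|A(x_k-x_\star)\|_2^2\ge\lambda\|x_k-x_\star\|_2^2 .
\end{equation}
If $r_k=0$, then $x_k=x_\star$; the method stops, and we keep the sequence constant from then on. Statements about step $k$ always assume $r_k\neq0$.

\section{The GRMK method}\label{sec3}
We begin by recalling the method.

\begin{alg}[GRMK method \cite{ZL}]\label{alg1}
Given $x_0$, do the following for $k=0,1,2,\dots$ while $r_k\ne0$.
\begin{enumerate}
\item Form the candidate set $\I_k=\{i:|r_k^{(i)}|^2\ge\delta_k\}$, where
\[
\delta_k=\frac12\Bigl(\max_i|r_k^{(i)}|^2+\sum_{i=1}^m\frac{\|A^{(i)}\|_2^2}{\|A\|_F^2}|r_k^{(i)}|^2\Bigr).
\]
\item Draw $i_k$ from $\I_k$ with probabilities proportional to $d_k^{(i)}=|r_k^{(i)}|^2/\|A^{(i)}\|_2^2$.
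\item Compute $x_{k+1}$ by \eqref{kacz}.
\end{enumerate}
\end{alg}

The only property of the threshold that we need is $0<\delta_k\le\max_i|r_k^{(i)}|^2$. It shows that $\I_k$ is nonempty and picks out the $|\I_k|$ largest of the $s_k$ nonzero numbers $|r_k^{(i)}|^2$. The mean of the largest members of a list is at least the mean of the list, so
\begin{equation}\label{mean}
\frac1{|\I_k|}\sum_{i\in\I_k}|r_k^{(i)}|^2\ge\frac{\|r_k\|_2^2}{s_k}.
\end{equation}

To state the theorem, put $M_k=\max_{i\in\I_k}\|A^{(i)}\|_2^2$. The factors in \cite{ZL} also involve
\[
\mu_0=\min_i\|A^{(i)}\|_2^2,\qquad
\mu_k=\min_{i\ne i_{k-1}}\|A^{(i)}\|_2^2\quad(k\ge1),\qquad
c=\frac12\,\frac{\lambda}{\|A\|_F^2}\Bigl(\frac{\|A\|_F^2}{\|A\|_F^2-\mu_0}+1\Bigr),
\]
and the least value $\alpha$ of $\mu_k/M_k$ over all steps $k\ge1$ of all runs from $x_0$. If no run has such a step, we set $\alpha=0$.

\begin{theorem}\label{thm1}
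Let $x_0\in\mathrm{R}(A^T)$. The GRMK iterates converge linearly in expectation to $x_\star$, and
\begin{equation}\label{new}
\E_k\|x_{k+1}-x_\star\|_2^2\le\Bigl(1-\frac{\lambda}{s_kM_k}\Bigr)\|x_k-x_\star\|_2^2,\qquad k\ge0 .
\end{equation}
In particular, the three estimates of \cite[Theorem~1]{ZL} hold:
\begin{align}
\E\|x_1-x_\star\|_2^2&\le\Bigl(1-\frac{\mu_0}{M_0}\frac{\lambda}{\|A\|_F^2}\Bigr)\|x_0-x_\star\|_2^2,\label{old0}\\
\E_k\|x_{k+1}-x_\star\|_2^2&\le\Bigl(1-\frac{\mu_k}{M_k}\,c\Bigr)\|x_k-x_\star\|_2^2,\qquad k\ge1,\label{old1}\\
\E\|x_k-x_\star\|_2^2&\le(1-\alpha c)^{k-1}\Bigl(1-\frac{\mu_0}{M_0}\frac{\lambda}{\|A\|_F^2}\Bigr)\|x_0-x_\star\|_2^2,\qquad k\ge1.\label{old2}
\end{align}
\end{theorem}

\begin{proof}
Choosing row $i$ produces a step of squared length $d_k^{(i)}$. By the Cauchy-Schwarz inequality, the definition of $M_k$, and \eqref{mean},
\begin{equation}\label{chain}
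\E_k\|x_{k+1}-x_k\|_2^2
=\frac{\sum_{i\in\I_k}(d_k^{(i)})^2}{\sum_{i\in\I_k}d_k^{(i)}}
\ge\frac1{|\I_k|}\sum_{i\in\I_k}d_k^{(i)}
\ge\frac1{|\I_k|}\sum_{i\in\I_k}\frac{|r_k^{(i)}|^2}{M_k}
\ge\frac{\|r_k\|_2^2}{s_kM_k}.
\end{equation}
With \eqref{pyth} and \eqref{spec}, this proves \eqref{new}. Linear convergence follows because $s_kM_k\le m\max_i\|A^{(i)}\|_2^2$.

It remains to compare constants. For $k\ge1$, equation $i_{k-1}$ is satisfied by $x_k$. Adding the squared row norms of the $s_k$ unsatisfied equations therefore gives
\begin{equation}\label{count}
s_0\mu_0\le\|A\|_F^2,\qquad s_k\mu_k\le\|A\|_F^2-\mu_0\quad(k\ge1).
\end{equation}
Since $c\le\lambda/(\|A\|_F^2-\mu_0)$, the estimate \eqref{new} implies \eqref{old0} and \eqref{old1}. Finally, the factors in \eqref{old1} are nonnegative and at most $1-\alpha c$, so taking expectations and iterating gives \eqref{old2}.
\end{proof}

\begin{remark}
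We have made three conventions of \cite{ZL} explicit. The expectation in \eqref{old1} is conditional, since the right-hand side depends on $x_k$. The candidate set in the factor for the first step is $\I_0$. The minimum $\alpha$ runs over all realizations, so that both sides of \eqref{old2} are deterministic.
\end{remark}

\begin{remark}\label{rmk2}
The proof applies unchanged to every threshold in $(0,\max_i|r_k^{(i)}|^2]$. In particular, it covers the relaxed method suggested in \cite[Remark~2]{ZL}, with the same factors for all values $\theta\in[0,1]$ of the relaxation parameter.
\end{remark}

\begin{remark}
Unlike \eqref{old0}--\eqref{old2}, the estimate \eqref{new} does not contain the smallest row norm. It is an improvement even when all rows have the same norm, in which case the GRMK and GRK methods coincide. For $k\ge1$ its factor is then at most $1-\lambda/(\|A\|_F^2-\mu_0)$, which is smaller than $1-c$. This is the factor that \cite[Corollary~2.3]{SHZX} obtains on every run after raising the threshold. Here it holds in expectation for the original method.
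\end{remark}

\section{The GMBK method}\label{sec4}
The block method uses all the candidates in a single projection.

\begin{alg}[GMBK method \cite{ZL}]\label{alg2}
Given $x_0$, do the following for $k=0,1,2,\dots$ while $r_k\ne0$.
\begin{enumerate}
\item Form $\I_k$ as in Algorithm~\ref{alg1}.
\item Compute $x_{k+1}=x_k+A_{\I_k}^\dagger(b_{\I_k}-A_{\I_k}x_k)$.
\end{enumerate}
\end{alg}

Put $L_k=\lambda_{\max}(A_{\I_k}^TA_{\I_k})$ and $\nu_k=\min_{i\notin\I_{k-1}}\|A^{(i)}\|_2^2$, with the conventions $\I_{-1}=\emptyset$ and $\|A_\emptyset\|_F=0$.

\begin{theorem}\label{thm2}
Let $x_0\in\mathrm{R}(A^T)$. The GMBK iterates converge linearly to $x_\star$, and for every $k\ge0$,
\begin{align}
\|x_{k+1}-x_\star\|_2^2
&\le\Bigl(1-\frac{|\I_k|\,\lambda}{s_kL_k}\Bigr)\|x_k-x_\star\|_2^2\label{bnew}\\
&\le\Bigl(1-\frac{|\I_k|}{2}\frac{\nu_k}{L_k}\frac{\lambda}{\|A\|_F^2}
\Bigl(\frac{\|A\|_F^2}{\|A\|_F^2-\|A_{\I_{k-1}}\|_F^2}+1\Bigr)\Bigr)\|x_k-x_\star\|_2^2.\label{bold}
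\end{align}
The cases $k=0$ and $k\ge1$ of \eqref{bold} are the two estimates of \cite[Theorem~2]{ZL}.
\end{theorem}

\begin{proof}
Since $A_{\I_k}(x_{k+1}-x_k)=b_{\I_k}-A_{\I_k}x_k$, inequality \eqref{mean} gives
\[
L_k\|x_{k+1}-x_k\|_2^2\ge\sum_{i\in\I_k}|r_k^{(i)}|^2\ge\frac{|\I_k|}{s_k}\|r_k\|_2^2 .
\]
With \eqref{pyth} and \eqref{spec}, this proves \eqref{bnew}. As $L_k\le\|A_{\I_k}\|_F^2\le|\I_k|M_k$, linear convergence follows as before. The equations in $\I_{k-1}$ are satisfied by $x_k$, so the count used for \eqref{count} gives $s_k\nu_k\le\|A\|_F^2-\|A_{\I_{k-1}}\|_F^2$. The right-hand side is positive, because an unsatisfied equation of a consistent system has a nonzero row. Hence
\[
\frac1{s_k}\ge\frac{\nu_k}{\|A\|_F^2-\|A_{\I_{k-1}}\|_F^2}
\ge\frac{\nu_k}{2}\Bigl(\frac1{\|A\|_F^2-\|A_{\I_{k-1}}\|_F^2}+\frac1{\|A\|_F^2}\Bigr),
\]
which proves \eqref{bold}.
\end{proof}

\begin{remark}
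As in Remark~\ref{rmk2}, the choice of threshold is immaterial. Theorem~\ref{thm2} therefore holds for the variant $\delta_k=\xi\max_i|r_k^{(i)}|^2$, $0<\xi\le1$, of \cite[Remark~6]{ZL}, with no loss of a factor $\xi$.
\end{remark}

\section{Examples}\label{sec5}
We end with two exact computations. The first shows that \eqref{new} can be an equality at every step $k\ge1$.

\begin{example}
Let the rows of $A\in\mathbb{R}^{3\times2}$ be the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Then $A^TA=\frac32I$. For $k\ge1$, the error $x_k-x_\star$ is orthogonal to one row, and each of the other two rows has squared residual $\frac34\|x_k-x_\star\|_2^2$. Every such step therefore multiplies the squared error by exactly $\frac14$. The factor in \eqref{new} is $1-\frac{3/2}{2}=\frac14$, whereas that in \eqref{old1} is $\frac38$.
\end{example}

The second shows that \eqref{new} cannot be obtained by estimating the worst candidate.

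\begin{example}
Let $A=I_3$, $b=(20,11,10)^T$ and $x_0=0$. Then $\I_0=\{1\}$, $r_1=(0,11,10)^T$, $\delta_1=292/3$ and $\I_1=\{2,3\}$. The factor in \eqref{new} for $k=1$ is $\frac12$. The choice $i_1=3$ multiplies the squared error by $121/221>\frac12$, while the expected multiplier is $2\cdot121\cdot100/221^2<\frac12$.
\end{example}

\end{document}
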